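# The price of the zero-mean correction

Claude

*Autonomous unpublished manuscript*

## Worst-case spectral significance of non-Gaussian white noise

### Abstract

*Context.* The spectral significance of SigSpec (Reegen 2007) is equivalent to the floating-mean periodogram. In Gaussian white noise, its highest peak among $N$ trial frequencies is $O(\log N)$. The Central Limit Theorem has been invoked to carry the Gaussian calibration over to other noise.

*Aims.* I examine how far this is possible for arbitrary sampling. Throughout, the noise is independent and identically distributed with finite variance, and the trial frequencies are the first $N$ multiples of a fixed step.

*Methods.* Lower bounds come from samplings built on a polynomial modulo 6 of sublinear degree that takes only three values. The Lomb-Scargle Periodogram is bounded through the entropy of a random walk on a cyclic group.

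*Results.* Let the noise variance be known and the Sock Diagram be at most $M$ at the trial frequencies. As first $N$ and then $M$ tend to infinity, the expected highest peak is $M^{1-o(1)}\log N$ in the worst case. For a fixed noise law with power-law tails of index $\nu>2$, the worst case is $M^{2/\nu-o(1)}\log N$. Without a bound on $M$, there are samplings on which every such law produces a peak above every power of $\log N$, with probability tending to one. By contrast, the expected highest Lomb-Scargle peak is $O(\log KN)$ for every sampling of $K$ points and every noise law. The examples are asymptotic and artificial. Those for a fixed noise law have far more trial frequencies than data points.

**Key words.** methods: data analysis – methods: statistical

## 1. Overview

Section 2 defines the statistics under consideration. Section 3 reviews earlier work, and Section 4 lists the questions it leaves open.

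Section 5 bounds the highest noise peak of the significance spectrum from above and constructs samplings that nearly attain the bound. Section 6 shows that the Lomb-Scargle Periodogram admits no such examples. Long time series and a combinatorial by-product are treated in Section 7. The Appendices contain the auxiliary inequalities. A reader mainly interested in the consequences may go directly to Sections 5.5 and 8.

## 2. Introduction

Consider measurements $x_k$ at distinct times $t_k$, $k=1,\dots,K$, with $K\ge2$. The trial frequencies are $\omega_j=j\Delta$, $j=1,\dots,N$. *White noise* means that the $x_k$ are independent copies of a variable $\xi$ with $E\xi=0$ and $E\xi^2=1$. A tilde denotes subtraction of the sample mean, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes absolute constants.

Let $U_\omega\subset\mathbb R^K$ be spanned by the vectors $(\cos\omega t_k)_k$ and $(\sin\omega t_k)_k$, and $V_\omega$ by their zero-mean corrected versions. With $\Pi$ denoting orthogonal projection, put

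$$z(\omega):=\frac{\|\Pi_{V_\omega}x\|^2}{2\sigma^2},\qquad z^{\rm LS}(\omega):=\frac{\|\Pi_{U_\omega}\tilde x\|^2}{2\sigma^2}.\tag{1}$$

Unless stated otherwise, $\sigma^2=1$ is the population variance. The alternative is the sample variance $\sigma^2=\|\tilde x\|^2/K$, with both statistics set to zero if it vanishes. Maxima over the trial frequencies are written $z_{\max}$ and $z^{\rm LS}_{\max}$.

The second statistic is the *Lomb-Scargle Periodogram* (Lomb 1976; Scargle 1982). The first is the periodogram of Ferraz-Mello (1981) and Cumming et al. (1999). As Zechmeister & Kürster (2009) showed, Reegen's *spectral significance* is ${\rm sig}=z\log_{10}e$.

Reegen summarizes the sampling by the *Sock Function*

$${\rm sock}(\omega,\theta)=\frac{\cos^2(\theta-\theta_0)}{\alpha_0^2}+\frac{\sin^2(\theta-\theta_0)}{\beta_0^2},$$

whose graph is the Sock Diagram. Here $K\alpha_0^2/2$ and $K\beta_0^2/2$ are the eigenvalues of the Gram matrix of the zero-mean corrected cosine and sine, and $\theta_0$ gives its principal axes. Hence

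$$\max_\theta{\rm sock}(\omega,\theta)=\frac{K}{2\min_{\theta,c}\sum_k[\cos(\omega t_k-\theta)-c]^2}.\tag{2}$$

I say that a sampling has *height at most $M$* if eq. (2) is at most $M$ at every trial frequency.

## 3. Statistical aspects

For Gaussian noise, $P(z(\omega)>w)\le e^{-w}$. The threshold

$$z_{\max}>\ln N+\ln(1/p)\tag{3}$$

therefore has False-Alarm Probability at most $p$ on every sampling. This is the rule in Reegen's Sect. 5.5.2, with every trial frequency counted. Baluev (2008) gives finer Gaussian estimates.

Reegen (Sects. 5.2 and 9) argues from the Central Limit Theorem that Gaussianity is not needed. For equidistant sampling and the Fourier frequencies, this is correct even for the highest peak. Davis & Mikosch (1999) proved that its limit law is the same as for Gaussian noise whenever a moment of order greater than two exists, and Lin & Liu (2009) extended the result. Zhou & Sornette (2002) studied heavy tails by simulation. For non-equidistant data, Süveges (2014) calibrates the highest peak by resampling and an extreme-value fit.

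The closest worst-case results come from computer science. Maalouf et al. (2022) bound the total sensitivity of sine fitting by $O(\log^4N)$. In the present language, this concerns a single outlier and a sinusoid with fixed phase and no offset. Basu et al. (2026) obtained the optimal logarithmic bound for the related problem of sparsifying abelian Cayley graphs. Neither paper treats a floating mean or general noise.

## 4. Problems

Three issues remain.

1. The Central Limit Theorem describes one frequency at a time. Eq. (3) depends on tail probabilities of order $1/N$.
2. The Sock Diagram records second moments only. It is not evident how much it says about non-Gaussian false alarms.
3. In Gaussian noise, the zero-mean correction of the sinusoid leaves eq. (3) intact. Its cost in other noise has not been quantified.

Accordingly, this paper sets out

- to determine the worst highest peak at a given height, up to a subpolynomial factor in that height (5.1, 5.5),
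- to show that no power of $\log N$ is a valid threshold for all samplings (5.5), and
- to prove that a logarithmic threshold is valid for the Lomb-Scargle Periodogram on all samplings (Section 6).

## 5. The highest noise peak for non-equidistant sampling

For independent copies $\xi_1,\dots,\xi_M$ of $\xi$, define

$$\mu_M:=E\max_i\xi_i,\qquad \eta_M:=E\max_i\xi_i^2\le M.$$

### 5.1. An upper bound from the Sock Diagram

**Theorem 1.** *Let $M$ be a positive integer. For every sampling of height at most $M$ and every white noise,*

$$Ez_{\max}\le288\,\eta_M\ln 3N.$$

*With the sample variance, $Ez_{\max}\le1152\,M\ln 3N$.*

*Proof.* Choose an orthonormal basis in each $V_{\omega_j}$. Then $z_{\max}\le\max_f\langle f,x\rangle^2$, where $f$ runs over these $2N$ vectors. Each $f$ is a normalized, zero-mean corrected cosine, so eq. (2) gives

$$f_k^2\le 8M/K.\tag{4}$$

For any $\tau>0$ it follows that

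$$\sum_kf_k^2x_k^2\le\Sigma^2:=\tau+\frac{8M}{K}\sum_k(x_k^2-\tau)_+.$$

By eqs. (A.1), (A.2) and Jensen's inequality, $Ez_{\max}\le16\,E\Sigma^2\,\ln(2\sqrt2N)$.

Take $\tau=2\eta_M$. For $y\ge\tau$, put $p=P(\xi^2>y)$. Markov's inequality gives $(1-p)^M\ge1/2$, so that

$$P(\max_i\xi_i^2>y)\ge Mp(1-p)^{M-1}\ge Mp/2.$$

Integration over $y$ yields $ME(\xi^2-\tau)_+\le2\eta_M$. Hence $E\Sigma^2\le18\eta_M$, which proves the first claim. The second follows from Lemma A and $\eta_M\le M$. ∎

### 5.2. Three groups of phases

The lower bound rests on the function

$$F(\varphi):=\frac12-\frac{\cos(\varphi-\pi/6)}{\sqrt3},\qquad F(0)=F(\pi/3)=0,\quad F(4\pi/3)=1.\tag{5}$$

Suppose that at some frequency a few points have phase $240^\circ$, and all others have phase $0^\circ$ or $60^\circ$. Then a sinusoid *plus a constant* singles out the few points. If they carry outliers, the noise is fitted as a signal.

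The task is to provide such a frequency for every likely position of the outliers while keeping $N$ small. The three phases are the residues $0,1,4$ modulo 6, which turns the task into a question about polynomials.

### 5.3. A polynomial modulo 6

**Lemma 1.** *For every integer $q\ge2$ there is an integer polynomial $R$ in $q^5$ variables, of degree at most $7q^4$, such that modulo 6*

$$R(0)\equiv4,\qquad R(b)\equiv0\text{ or }1\quad\text{for all }b\in\{0,1\}^{q^5}\setminus\{0\}.$$

Barrington et al. (1994) detect $b=0$ by counting the ones of $b$ modulo a power of 2 and a power of 3. Their polynomial takes three values away from the origin, and a non-zero sinusoid plus a constant cannot vanish at three phases. The proof below starts from their idea and removes one value. It uses the root count behind Reed-Solomon codes (Reed & Solomon 1960) and the usual polynomial test for linear equations (e.g., Smolensky 1987). For Boolean functions of low degree modulo two primes at once, see Sun et al. (2020).

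*Proof.* It suffices to find functions $X,Y:\{0,1\}^{q^5}\to\{0,1\}$ with the following properties:

- $X(b)=Y(b)$ for $b\ne0$, while $X(0)=0$ and $Y(0)=1$;
- $X$ has degree at most $7q^4$ over $\mathbb F_2$, and $Y$ has degree at most $7q^4$ over $\mathbb F_3$.

The Chinese Remainder Theorem, applied to the coefficients, then gives $R$.

Two facts are used. First, a function of $d$ bits has degree at most $d$ over any field. Second, let $P$ be a power of a prime $p$, and let $w$ be a sum of bits. By Lucas' theorem, the indicator of $P\mid w$ equals $\binom{w-1}{P-1}$ modulo $p$, so its degree over $\mathbb F_p$ is less than $P$.

*Counting.* Split the variables into $q^2$ groups of size $q^3$, indexed by $l=1,\dots,q^2$. Split each group into $q$ cells of size $q^2$, indexed by $i=0,\dots,q-1$. Choose a power $P_2$ of 2 and a power $P_3$ of 3 with

$$q\le P_2<2q,\qquad q^2<P_3\le3q^2.$$

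Let $u_{il}=0$ if $P_2$ divides the number of ones in cell $(i,l)$, and $u_{il}=1$ otherwise. Let $v_l=0$ if $P_3$ divides the number of ones in group $l$, and $v_l=1$ otherwise. Since $P_2P_3>q^3$,

$$u=0\text{ and }v=0\iff b=0.\tag{6}$$

The degrees of these bits as functions of $b$ are bounded as follows.

| | over $\mathbb F_2$ | over $\mathbb F_3$ |
|---|---|---|
| $u_{il}$ | $2q$ | $q^2$ |
| $v_l$ | $q^3$ | $3q^2$ |

*Selection.* Let $e_1,\dots,e_{q^2}$ be a basis over $\mathbb F_3$ of the field with $3^{q^2}$ elements. For $s\in\{0,1\}^{q^2}$ put $\hat s=\sum_ls_le_l$. Define $w_s(u)=1$ if

$$\sum_{i=0}^{q-1}\Big(\sum_lu_{il}e_l\Big)\hat s^{\,i}=0,$$

and $w_s(u)=0$ otherwise.

If $u=0$, all $w_s$ equal 1. If $u\ne0$, the left-hand side is a non-zero polynomial in $\hat s$ of degree less than $q$, so fewer than $q$ of the $w_s$ equal 1.

For fixed $s$, the equation consists of $q^2$ linear conditions $L_l(u)=0$ over $\mathbb F_3$. Thus $w_s=\prod_l(1-L_l^2)$ has degree at most $2q^2$ in $u$.

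*The two functions.* Put

$$Y:=\Big[\sum_sw_s(u)(-1)^{s\cdot v}\Big]^2\bmod3\ \in\{0,1\},\qquad X:=Y\cdot\mathbf 1\{u\ne0\}.$$

For $u=0$, the bracket equals $2^{q^2}$ if $v=0$ and vanishes otherwise. By eq. (6), $X$ and $Y$ differ exactly at $b=0$, where $X=0$ and $Y=1$.

*Degree of $Y$ over $\mathbb F_3$.* The function $Y$ has degree at most $4q^2$ in $u$ and can be made multilinear in the $q^2$ bits $v_l$. Its degree in $b$ is therefore at most $4q^2\cdot q^2+q^2\cdot3q^2=7q^4$.

*Degree of $X$ over $\mathbb F_2$.* Write

$$X=\sum_{u^*\ne0}\mathbf 1\{u=u^*\}\,Y(u^*,v).$$

The indicator involves $q^3$ bits $u_{il}$, so its degree in $b$ is at most $2q^4$. For fixed $u^*\ne0$, the second factor depends only on fewer than $q$ parities $s\cdot v\bmod2$. Each parity is linear in $v$, so the second factor has degree at most $q\cdot q^3$ in $b$. The total is at most $3q^4$. ∎

### 5.4. The sampling

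**Theorem 2.** *For every integer $M\ge4$ there is a number $\Lambda=\Lambda(M)\ge\ln M$ with*

$$\ln\Lambda\le C(\ln M)^{4/5}\ln\ln M\tag{7}$$

*and the following property. For every integer $m\ge1$ there are an integer $N$ with $\ln N=m\Lambda$ and a sampling in $[0,N)$ with $mM\le K\le N$, such that for $\Delta=2\pi/N$:*

1. *the height is at most $M$;*
2. *every white noise with $\mu_M\ge1$ satisfies*

$$P\Big(z_{\max}<\frac{\mu_M^2}{2100\,\Lambda^2}\ln N\Big)\le C\,\frac{\eta_M+\Lambda}{m\,\mu_M^2}.\tag{8}$$

*With the sample variance, eq. (8) holds with the level halved and with $P(\|x\|^2>2K)$ added on the right.*

Note that $\Lambda=M^{o(1)}$ and that the sampling does not depend on the noise law.

*Proof.* Put $\ell=\lceil\log_2M\rceil$ and choose a set $\mathcal A$ of $M$ points in $\{0,1\}^\ell$. Apply Lemma 1 with $q=\lceil\ell^{1/5}\rceil$ and set the surplus variables to zero. The degree is at most $D:=7q^4\le112\,\ell^{4/5}$.

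As in Grolmusz (2000), the polynomial is now written as an inner product. Let $\phi_0(b),\dots,\phi_{n-1}(b)$ be the multilinear monomials of degree at most $D$ in $\ell$ variables. Then $3\le n\le(\ell+1)^D$. Write $\oplus$ for bitwise addition modulo 2. For fixed $a$, each bit of $a\oplus b$ is affine in $b$. Hence there are $c_i(a)\in\{0,\dots,5\}$ such that, modulo 6,

$$\sum_ic_i(a)\phi_i(b)\equiv R(a\oplus b)\equiv\begin{cases}4,&b=a,\\0\text{ or }1,&b\ne a.\end{cases}\tag{9}$$

Set

$$B:=24nM,\qquad N:=B^{mn},\qquad\Lambda:=n\ln B.$$

Then $\ln N=m\Lambda$, and eq. (7) holds.

*The times.* Take $m$ blocks of $M$ times each,

$$t_{\beta,b}:=\sum_{i=0}^{n-1}\phi_i(b)B^{\beta n+i},\qquad\beta=0,\dots,m-1,\quad b\in\mathcal A.$$

These are distinct, because the monomials include the constant and every variable.

Add $G:=\lceil128\ln N\rceil$ *auxiliary* times in $[0,N)$. Choose them so that their spectral window $W(\omega)=G^{-1}\sum e^{i\omega t}$ satisfies $|W(j\Delta)|\le1/4$ for $j=1,\dots,2N$. Such times exist: by Hoeffding's inequality, independent uniform times fail with probability at most $8Ne^{-G/64}<1$, and almost surely no two times coincide.

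Since $mM\le B^m\le N/2$ and $G\le129\ln N\le N/2$, the total $K=mM+G$ is at most $N$.

*The height.* At a trial frequency, the auxiliary times alone contribute to the sum in eq. (2) at least

$$G\Big[\frac12-\frac{|W(2\omega)|}{2}-|W(\omega)|^2\Big]\ge\frac G4.$$

The height is thus at most $2K/G\le2+M/64\le M$.

*The frequency.* Select one point $a_\beta\in\mathcal A$ in each block, and put

$$j:=\sum_{\beta,i}c_i(a_\beta)\,\frac{N}{6B^{\beta n+i}}.$$

This is an integer because $6\mid B$. It is positive by eq. (9), and it is at most $\frac56NB/(B-1)\le N$.

Expand $\omega_jt_{\beta,b}/2\pi=jt_{\beta,b}/N$ as a sum over pairs of digits.

- Terms with a positive power of $B$ are integers.
- Terms with exponent zero add up to $R(a_\beta\oplus b)/6$ modulo 1.
- Terms with a negative power of $B$ add up to at most $\frac56n/(B-1)\le n/B$.

Define $f_k:=F(\omega_jt_k)$. The function $F$ has Lipschitz constant $1/\sqrt3$, and $2\pi n/(\sqrt3B)\le1/(6M)$. By eqs. (5) and (9), $f$ equals the indicator of the $m$ selected points on the blocks, with an error of at most $1/(6M)$ in each entry. Together with $F^2\le1.2$, this gives

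$$\|f\|^2\le1.2\,(m+G)\le2G.$$

*The peak.* Now let $a_\beta$ be the position of the largest noise value in block $\beta$, and let $S$ be the sum of these $m$ maxima. With $\bar x$ the sample mean,

$$\langle\tilde f,x\rangle\ge S-\frac1{6M}\sum_{\rm blocks}|x_k|+\sum_{\rm aux}f_kx_k-\sqrt{2GK}\,|\bar x|\ \ge\ m\mu_M-\frac m6-Z,$$

where

$$Z:=|S-m\mu_M|+\frac1{6M}\Big|\sum_{\rm blocks}(|x_k|-E|\xi|)\Big|+\Big|\sum_{\rm aux}f_kx_k\Big|+\sqrt{2GK}\,|\bar x|.$$

The vector $f$ is independent of the noise at the auxiliary times. The four terms of $Z$ therefore have second moments at most $m\eta_M$, $m$, $2G$ and $2G$. Hence $EZ^2\le Cm(\eta_M+\Lambda)$, and $P(Z>m\mu_M/3)$ is bounded by the right-hand side of eq. (8).

If $Z\le m\mu_M/3$, then $\langle\tilde f,x\rangle\ge m\mu_M/2$. Since $\tilde f\in V_{\omega_j}$ and $\|\tilde f\|^2\le2G$,

$$z(\omega_j)\ge\frac{m^2\mu_M^2}{16\,G}\ge\frac{\mu_M^2\ln N}{2100\,\Lambda^2}.$$

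The last claim follows because the sample variance is at most $\|x\|^2/K$. ∎

### 5.5. The inflation factor

Define the *inflation factor* of a noise law by

$$I_\xi(M):=\limsup_{N\to\infty}\ \sup\ \frac{Ez_{\max}}{\ln N}.$$

The supremum is over all steps $\Delta$ and all samplings of height at most $M$. For Gaussian noise, $I_\xi(M)\le1$.

I say that $\xi$ has *power-law tails of index $\nu>2$* if there are $c_1,c_2>0$ such that, for all large $y$,

$$c_1y^{-\nu}\le P(\xi>y)\le P(|\xi|>y)\le c_2y^{-\nu}.$$

The standardized Student distribution with $\nu$ degrees of freedom is an example.

**Corollary 1.** *As $M\to\infty$,*

$$M^{1-o(1)}\le\sup_\xi I_\xi(M)\le288\,M.$$

*For a fixed law with power-law tails of index $\nu>2$, $I_\xi(M)=M^{2/\nu-o(1)}$.*

*Proof.* Theorem 1, and Theorem 2 with $m\to\infty$, give

$$\frac{\mu_M^2}{2100\,\Lambda^2}\le I_\xi(M)\le288\,\eta_M\qquad\text{if }\mu_M\ge1.$$

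For the first claim, standardize a Poisson variable of mean $1/M$. Then $\mu_M\ge\sqrt M(1-e^{-1}-1/M)\ge\sqrt M/3$.

For the second, use

$$\eta_M\le\int_0^\infty\min\{1,MP(\xi^2>y)\}\,dy,\qquad \mu_M\ge M^{1/\nu}P(\max_i\xi_i>M^{1/\nu})-1.$$

Together with $\mu_M^2\le\eta_M$, these show that $\mu_M^2$ and $\eta_M$ are both of exact order $M^{2/\nu}$. ∎

The Central Limit Theorem holds in these examples. Fix a law with power-law tails and a sufficiently large $M$, and let $m\to\infty$. By eq. (4), Lindeberg's condition is satisfied uniformly over the trial frequencies. Every single $z(\omega_j)$ thus converges to the exponential law that SigSpec assigns to it. Nevertheless, for any fixed $p$, the False-Alarm Probability of the threshold (3) tends to one.

Letting the height grow gives a stronger failure.

**Corollary 2.** *There is a sequence of samplings with $K\le N\to\infty$ and the following property. For every fixed law with power-law tails of index $\nu>2$ there is $c>0$ such that*

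$$P\left(z_{\max}\ge\exp\Big[c\Big(\frac{\ln\ln N}{\ln\ln\ln N}\Big)^{5/4}\Big]\right)\to1.$$

*In particular, $P(z_{\max}>(\ln N)^A)\to1$ for every $A$. Both statements hold with the population variance and with the sample variance.*

*Proof.* Take $m=\lceil\Lambda\rceil$ in Theorem 2 and let $M\to\infty$. The right-hand side of eq. (8) tends to zero, and the level is at least a constant times $M^{2/\nu}$.

Put $y=\ln\ln N$. By eq. (7), $y\le C(\ln M)^{4/5}\ln\ln M$. Either $\ln M\ge y^2$, or $\ln\ln M\le2\ln y$. In both cases $\ln M$ is at least a constant times $(y/\ln y)^{5/4}$. Finally, $P(\|x\|^2>2K)\to0$ by the law of large numbers. ∎

Since $\nu$ is arbitrary, no finite number of moments rescues a polylogarithmic threshold.

## 6. Comparison with the Lomb-Scargle Periodogram

The Lomb-Scargle Periodogram also divides by the axes of an error ellipse, and that ellipse can be arbitrarily thin. One might therefore expect the same failure. It does not occur.

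**Theorem 3.** *For every sampling, every step $\Delta$ and every white noise,*

$$Ez^{\rm LS}_{\max}\le C\ln(KN),$$

*with the population variance and with the sample variance.*

The threshold $C\ln(KN)/p$ thus has False-Alarm Probability at most $p$. On the samplings of Corollary 2, it is of order $\ln N$.

A sinusoid without a constant vanishes at two *opposite* phases, and the phases $0$ and $\pi$ form a group. The proof exploits this through Lemma B.

*Proof.* Let $y_k=\varepsilon_kx_k$ with independent random signs. Choose an orthonormal basis in each $U_{\omega_j}$, giving at most $2N$ unit vectors $f$. It suffices to show that

$$E\max_f\langle f,y\rangle^2\le C\ln(KN).\tag{10}$$

Indeed, eq. (A.1) then bounds $E\max_j\|\Pi_{U_{\omega_j}}x\|^2$. The population-variance case follows from $E\|x-\tilde x\|^2=1$, and the sample-variance case from Lemma A.

*Step 1: a bound for $\ln\cosh$.* The function $\Gamma(w)=\ln\cosh w$ is even, convex and 1-Lipschitz, and $0\le\Gamma(w)\le w^2/2$. Consider a finite list of pairs $(\psi,r)$ with $\psi\in\mathbb R^K$, $r>0$ and $\|\psi\|\le r$. Put

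$$\rho:=\sup_{a\in\mathbb R,\,(\psi,r)}\Big[\sum_k\Gamma(ay_k\psi_k)-a^2r^2\Big]\ge0.$$

I claim that

$$E\rho\le2E\max_{(\psi,r)}\frac{\langle y,\psi\rangle^2}{r^2}.\tag{11}$$

The argument is symmetrization and contraction (Ledoux & Talagrand 1991) with a quadratic offset (Liang et al. 2015). Let $y'$ be an independent copy of $y$. Since $E\sum_k\Gamma(ay_k'\psi_k)\le a^2r^2/2$, inserting fresh signs $\varepsilon_k'$ gives

$$E\rho\le E\sup\Big[\sum_k\big(\Gamma(ay_k\psi_k)-\Gamma(ay'_k\psi_k)\big)-\frac{a^2r^2}2\Big]\le2E\sup\Big[\sum_k\varepsilon'_k\Gamma(ay_k\psi_k)-\frac{a^2r^2}4\Big].$$

Now remove $\Gamma$ one coordinate at a time. The average of $\sup_i[b_i+\varepsilon'\Gamma(w_i)]$ over one sign equals

$$\tfrac12\sup_{i,i'}\,[b_i+b_{i'}+\Gamma(w_i)-\Gamma(w_{i'})]\le\tfrac12\sup_{i,i'}\,[b_i+b_{i'}+w_i-w_{i'}],$$

by the Lipschitz property and the symmetry between $i$ and $i'$. The right-hand side is the average of $\sup_i[b_i+\varepsilon'w_i]$. Maximizing the resulting quadratic over $a$ proves eq. (11).

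*Step 2: the lists.* Fix a reference index $l$, and put $u_k=\Delta(t_k-t_l)/\pi$. Let $d_k(j)$ be $ju_k$ minus a nearest integer. Then

$$s_k(j):=|\sin\omega_j(t_k-t_l)|\quad\text{satisfies}\quad 2|d_k(j)|\le s_k(j)\le\pi|d_k(j)|.$$

Call $j$ *degenerate* if $|d_k(j)|<1/(2N)$ for all $k$. For degenerate $j$ and $j'$, the number $j'd_k(j)-jd_k(j')$ is an integer of modulus less than 1, hence zero. All degenerate vectors $d(j)$ therefore lie on one line, spanned by some $d^*\ne0$.

Put $H=2N^2K$. Let $n_k$ be an integer nearest to $Hu_k$, and define $\chi_k(g)=e^{2\pi ign_k/H}$ and $r(g)^2=\sum_k|\chi_k(g)-1|^2$. If $j$ is not degenerate, then $\|s(j)\|\ge1/N$, and so

$$\Big|\tfrac12|\chi_k(j)-1|-s_k(j)\Big|\le\frac{\pi N}{2H}\le\frac{\|s(j)\|}{\sqrt K},\qquad r(j)\le4\|s(j)\|.\tag{12}$$

The list for the index $l$ consists of

- $(\mathbf 1,\sqrt K)$ and $(d^*,\|d^*\|)$;
- $({\rm Re}\,\chi(g)-\mathbf 1,\,r(g))$ and $({\rm Im}\,\chi(g),\,r(g))$ for all $g$ modulo $H$ with $r(g)>0$.

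Let $\rho_l$ be the corresponding supremum. By eq. (11) and Lemma B,

$$E\rho_l\le48\ln H+4.$$

*Step 3: domination.* Write a basis vector as $f_k=\alpha\sin(\omega_jt_k-\theta)$ with $\alpha>0$, and abbreviate $s=s(j)$. The addition formula gives

$$|f_k|\le\alpha s_k+|f_l|,\qquad\alpha s_k\le|f_k|+|f_l|.$$

In particular, $\alpha\|s\|\le\gamma_l:=1+\sqrt K|f_l|$.

If $j$ is degenerate, then $|f_k|\le\pi\alpha|d_k(j)|+|f_l|$. Otherwise, eq. (12) gives

$$|f_k|\le\frac\alpha2|{\rm Re}\,\chi_k(j)-1|+\frac\alpha2|{\rm Im}\,\chi_k(j)|+\Big(\frac{\alpha\|s\|}{\sqrt K}+|f_l|\Big).$$

In either case, $|f|$ is bounded entrywise by a sum of three vectors $|a\psi|$, some possibly zero, with $(\psi,r)$ in the list and $|a|r\le2\gamma_l$. By convexity, for every real $\lambda$,

$$\sum_k\Gamma(\lambda y_kf_k)\le\frac13\sum_{\text{three terms}}\ \sum_k\Gamma(3\lambda ay_k\psi_k)\le\rho_l+36\lambda^2\gamma_l^2.$$

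Average over $l$. The mean of $\gamma_l^2$ is at most 4. With $\bar\rho$ the mean of the $\rho_l$, this leaves

$$\sum_k\Gamma(\lambda y_kf_k)\le\bar\rho+144\lambda^2.$$

*Step 4: the maximum.* The variable $\bar\rho$ depends only on the $|y_k|$. Given these, the left-hand side of the last inequality is the logarithm of the moment generating function of $\langle f,y\rangle$. Chernoff's bound gives

$$P\big(\max_f\langle f,y\rangle^2>w\ \big|\ |y_1|,\dots,|y_K|\big)\le4Ne^{\bar\rho-w/576}.$$

Hence $E\max_f\langle f,y\rangle^2\le576\,(E\bar\rho+\ln4N+1)$, which proves eq. (10). ∎

## 7. Further Topics

### 7.1. Long time series

The samplings above have $K\ll N$, whereas Reegen suggests counting $K/2$ independent frequencies. If the noise law may depend on $N$, the inflation by $M^{1-o(1)}$ persists for $K\ge2N$.

Take the Poisson example of Corollary 1 and repeat each time $L=\lceil2N/K\rceil$ times. This gives between $2N$ and $3N$ points and leaves eq. (2) unchanged. Use standardized Poisson noise of mean $1/(LM)$. The sum of the $L$ values at one time, divided by $\sqrt L$, is a standardized Poisson variable of mean $1/M$. The significance spectrum therefore has the same distribution as before.

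All Gram matrices are non-singular, so the projections depend continuously on the times. Sufficiently small shifts make the times distinct, keep the height below $2M$, and retain at least half of $Ez_{\max}$.

### 7.2. Matching vector families

A *3-restricted matching vector family* consists of pairs of vectors $(\mathbf u_a,\mathbf v_a)$ with $\langle\mathbf u_a,\mathbf v_a\rangle=0$, such that for $a\ne b$ the products $\langle\mathbf u_a,\mathbf v_b\rangle$ are non-zero and take at most two values. For a fixed modulus and dimension $n$, its size is at most $2^{O(\sqrt{n\log n})}$ (Saraogi 2026; Aggarwal & Obremski 2026). The superpolynomial families of Grolmusz (2000) need three non-zero values, and I know of no published superpolynomial family with two.

Subtract 4 from the constant coefficient in eq. (9). The products become $0$ on the diagonal and $2$ or $3$ elsewhere. There are $2^\ell$ pairs, in dimension at most $\exp(C\ell^{4/5}\ln\ell)$. Padding with zeros gives the following.

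**Corollary 3.** *There is $c>0$ such that, for all large $n$, $\mathbb Z_6^n$ contains a 3-restricted matching vector family of size at least $\exp[c(\ln n/\ln\ln n)^{5/4}]$.*

## 8. Conclusions

For independent, identically distributed noise of finite variance and trial frequencies $\Delta,2\Delta,\dots,N\Delta$, the results are as follows.

1. The Gaussian calibration of the highest SigSpec peak does not extend to all white noise. It can fail with probability tending to one although the height is bounded and every single frequency has the correct limit law (5.5).
2. The Sock Diagram determines the worst case up to a subpolynomial factor. At height $M$, the inflation is $M^{1-o(1)}$ over all laws and $M^{2/\nu-o(1)}$ for power-law tails of index $\nu>2$.
3. Without a restriction on the sampling, no power of $\log N$ is a valid threshold, however many moments of finite order are assumed.
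4. The failure comes from the zero-mean correction of the sinusoid. The Lomb-Scargle Periodogram has expected maximum $O(\log KN)$ on every sampling (Section 6).

The lower bounds become effective only for extremely large $M$ and $N$, and the constants in the upper bounds are not meant for numerical use. The results limit what can be guaranteed about the spectral significance. They do not show that any existing campaign is affected. The exact size of the subpolynomial factor remains open, as does the true worst-case growth in $N$ at unrestricted height.

## Appendix A: Random signs and random permutations

Let $\|\cdot\|_*$ be a seminorm, $x$ white noise, $x'$ an independent copy, and $\varepsilon_k$ independent random signs. Jensen's inequality and the symmetry of $x-x'$ give

$$E\|x\|_*^2\le E\|x-x'\|_*^2\le4E\|(\varepsilon_kx_k)_k\|_*^2.\tag{A.1}$$

Next, let $T=\sum_k\varepsilon_kc_k$ with $\sum_kc_k^2\le\Sigma^2$, and let $\gamma$ be an independent standard Gaussian variable. Then

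$$Ee^{T^2/(4\Sigma^2)}=Ee^{\gamma T/(\sqrt2\Sigma)}\le Ee^{\gamma^2/4}=\sqrt2.\tag{A.2}$$

The sample variance is handled by a variant of Hoeffding's (1963) comparison between sampling with and without replacement.

**Lemma A.** *Suppose that $E\|y\|_*^2\le A$ for every white noise $y$. Then $E\|\tilde x/\sigma\|_*^2\le4A$ for every white noise $x$, where $\sigma^2$ is its sample variance and $0/0:=0$.*

*Proof.* Condition on the unordered values of $x$, and assume $\sigma>0$. Then $\tilde x/\sigma$ is a uniformly permuted copy of a fixed vector $w$ with mean 0 and mean square 1. For independent uniform indices $J_k$, the vector $y_k=w_{J_k}$ is white noise.

Construct a permutation $\pi$ as follows. For each index occurring among the $J_k$, choose one of its positions $k$ at random and put $\pi(k)=J_k$. Distribute the unused indices at random over the other positions.

The construction commutes with relabelling the indices. Hence $\pi$ is uniform and independent of the sequence $\pi^{-1}(J_k)$. By symmetry among the positions, $\pi^{-1}(J_k)=k$ with probability $1-(1-1/K)^K$, the expected fraction of indices that occur. The other $K-1$ outcomes are equally likely. Since $\sum_k w_k=0$,

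$$E(y_k\mid\pi)=\big[1-(1-1/K)^{K-1}\big]\,w_{\pi(k)}.$$

The factor is at least $1/2$, and Jensen's inequality completes the proof. ∎

## Appendix B: An entropy inequality for characters

**Lemma B.** *Let $\chi_1,\dots,\chi_K$ be characters of $\mathbb Z_H$, and let $\zeta$ be a complex number with $|\zeta|=1$. Put*

$$\psi_k(g)={\rm Re}\,[\zeta(\chi_k(g)-1)],\qquad r(g)^2=\sum_k|\chi_k(g)-1|^2.$$

*If the $y_k$ are independent and symmetric with $Ey_k^2\le1$, then*

$$E\max_{g:\,r(g)>0}\frac{\langle y,\psi(g)\rangle^2}{r(g)^2}\le12\ln H,$$

*where an empty maximum is zero.*

The proof combines entropy increments of random walks (Kaimanovich & Vershik 1983) with the idea of bounding a selection effect by information (Russo & Zou 2016). It uses the weighted Pinsker inequality of Bolley & Villani (2005): for probability vectors $p',p$ with relative entropy $D(p'\|p)$, and any function $\varphi\ge0$,

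$$\sum_s\varphi(s)|p'(s)-p(s)|\le\Big[2\Big(1+\ln\sum_se^{\varphi(s)^2}p(s)\Big)D(p'\|p)\Big]^{1/2}.\tag{B.1}$$

*Proof.* Let $Q$ be the maximum and $g=g(y)$ the first maximizer. Put $a=\langle y,\psi(g)\rangle/r(g)^2$. Then

$$Q=a\langle y,\psi(g)\rangle=a^2r(g)^2,$$

and both $EQ$ and $Ea^2$ are finite.

*The walk.* Put $\kappa(h)=E[a^2\mathbf 1\{g=h\}]$. Let $S_t$ be a continuous-time random walk on $\mathbb Z_H$, independent of $y$ and started at 0. For every $h$, it jumps by $+h$ and by $-h$ at rate $\kappa(h)/2$ each. Its law $p_t$ is symmetric and, for $t>0$, positive on the subgroup generated by the jumps. Moreover,

$$E\chi_k(S_t)=e^{-\lambda_kt},\qquad\lambda_k=\tfrac12E\big[a^2|\chi_k(g)-1|^2\big],\qquad2\sum_k\lambda_k=EQ.$$

Let $D_t(h)=D(p_t(\cdot-h)\|p_t)$, which is even in $h$. Substituting the forward equation into the derivative of the entropy gives

$$\frac d{dt}\Big(-\sum_sp_t(s)\ln p_t(s)\Big)=\sum_h\kappa(h)D_t(h).$$

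The entropy lies between $0$ and $\ln H$. Thus, with terms having $a=0$ read as zero,

$$\int_0^\infty E[a^2D_t(g)]\,dt\le\ln H.\tag{B.2}$$

*The test function.* Define

$$T_t(s)=\sum_k2\lambda_ke^{-\lambda_kt}y_k\,{\rm Re}\,[\zeta\chi_k(s)],\qquad\Sigma_t^2=\sum_k4\lambda_k^2e^{-2\lambda_kt}y_k^2.$$

Averaging over the walk alone,

$$\delta_t:=E_S[T_t(g+S_t)-T_t(S_t)]=\sum_k2\lambda_ke^{-2\lambda_kt}y_k\psi_k(g).$$

If $\lambda_k=0$, then $a\psi_k(g)=0$ almost surely. Consequently, $Q=\int_0^\infty a\,\delta_t\,dt$ almost surely.

*The estimate.* Put $\Psi_t=E_S\exp[T_t(S_t)^2/(4\Sigma_t^2)]$, with $\Psi_t=1$ if $\Sigma_t=0$. Apply eq. (B.1) with $\varphi=|T_t|/(2\Sigma_t)$ and use $1+\ln\Psi_t\le\Psi_t$. This gives

$$\delta_t^2\le8\,\Sigma_t^2\,\Psi_t\,D_t(g).$$

The law $p_t$ is not random, and $\Sigma_t$ depends only on the $|y_k|$. Averaging over the signs of the $y_k$ with eq. (A.2) therefore gives $E[\Sigma_t^2\Psi_t]\le\sqrt2\,E\Sigma_t^2$. Also,

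$$\int_0^\infty E\Sigma_t^2\,dt\le2\sum_k\lambda_k=EQ.$$

The Cauchy-Schwarz inequality and eq. (B.2) now yield

$$EQ\le(\ln H)^{1/2}\,(8\sqrt2\,EQ)^{1/2}.$$

Hence $EQ\le8\sqrt2\ln H\le12\ln H$. ∎
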